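# Minimax estimation of panel data varying coefficient models when the fixed effects also vary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a varying coefficient panel with $N$ individuals and a fixed number $T$ of periods. Each fixed effect is an unknown function of the smoothing covariate, has $k$ bounded derivatives, and may depend arbitrarily on the regressors. We assume coefficients with bounded second derivatives, a continuous nondegenerate design and, for the lower bounds, Gaussian errors. For a scalar covariate the pointwise minimax rate is $(N\log^{\kappa-1}N)^{-2/7}$, where $\kappa=\min(k,T-1)$. We also find the exact asymptotic minimax probability of overshooting or undershooting. It is attained by divided differences and one backfitting step, using only the individuals whose covariate lies within $1/\log N$ of the evaluation point in at least $\kappa+1$ periods. Without these individuals the rate is unattainable. For a covariate of dimension $q\ge2$ the minimax rate is $N^{-2/(4+3q)}$ for all $k\ge1$ and $T\ge2$.

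*AMS subject classifications:* 62G08, 62G20, 62C20, 62P20.

*Keywords:* Varying coefficient models; Fixed effects; Stayers; Divided differences; Backfitting; Exact minimax constant.

## 1. Introduction

This paper studies pointwise estimation in short panels with varying coefficients when the fixed effects vary as well. In the usual model, $Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it}$, every slope may respond to $Z_{it}$ but the individual intercept may not. Profile least squares [16] removes $\mu_i$ by subtracting a kernel weighted time average. Rodriguez-Poo and Soberón [14] subtract the plain time average, localize with a $T$-variate product kernel, and then take a backfitting step in the spirit of [7].

The product kernel retains only *stayers*, whose covariate remains near the evaluation point. With constant fixed effects this is costly, since movers are informative too (see [11]), and in [14] it serves only as a first step. It has a by-product, however: for a stayer, the within transformation also nearly removes an effect $\mu_i(Z_{it})$ that changes with the covariate. How well, then, can $m$ be estimated if each individual has its own intercept function? Is localization in all periods needed in that case?

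We answer these questions for fixed $T$, coefficients with bounded second derivatives, and effects with $k$ bounded derivatives. The design is continuous and nondegenerate, and the lower bounds assume Gaussian errors. Put $\kappa=\min(k,T-1)$.

For a scalar covariate the minimax rate is $(N\log^{\kappa-1}N)^{-2/7}$, and we obtain the exact constant, over all estimators, for the criterion of Huber [13]. The constant involves third absolute moments of the regressors and the joint density of $\kappa+1$ periods on the diagonal. Asymptotically, all the information comes from individuals who are within $1/\log N$ of the evaluation point in at least $\kappa+1$ periods. When $k\ge T-1$, these are exactly the individuals selected by a $T$-variate kernel with that bandwidth. In dimension $q\ge2$ the answer changes. Two periods already give the optimal rate $N^{-2/(4+3q)}$, however smooth the effects are.

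Individual-specific regression functions have been studied in long panels, where each can be estimated separately; see [3,15]. For short panels, [4,10] treat finitely many individual coefficients. The closest results concern cross sections with a single nuisance function. Gao and Han [9] obtain rates for treatment effects, up to logarithms and for smoothness at most one, by discarding poorly matched pairs. Our first step rests on the same idea. Dobriban et al. [5], Aronow and Lopatto [2] and Hou and Li [12] correct a close pair by polynomial interpolation at a second scale, so that higher smoothness improves the exponent. These papers give rates and do not give exact constants. Here each nuisance function is observed only $T$ times and may depend on the design. The exponent then does not improve, and attaining the constant requires $\kappa$ scales, each ranging over a continuum of orders when $\kappa\ge2$.

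We derive the weights from a least favorable perturbation, following Donoho [6]; see also [1]. The interpolating polynomials in our lower bounds are close to those of [2], where three-point polynomials are also used to remove logarithmic factors.

Section 2 presents the model and the estimators. Section 3 gives their asymptotic properties, the lower bounds and a comparison. All proofs are in the Appendix.

## 2. Statistical model and estimation procedure

The model is

$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i(Z_{it})+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,\tag{2.1}$$

with $X_{it}\in\mathbb R^d$, $Z_{it}\in[0,1]^q$ and $T\ge2$. The target is $\theta=e^\top m(z)$, where $z$ is an interior point and $e$ is a unit vector.

Fix an integer $k\ge1$. For a function $\mu$ whose derivatives of order $k-1$ are Lipschitz, let

$$\|\mu\|_k=\max_{1\le|j|\le k}\|\partial^j\mu\|_\infty .$$

We suppose that $\|\mu_i\|_k\le L$ and that the derivative of $m$ is $M$-Lipschitz, for given $L,M>0$. The level of $\mu_i$ is unrestricted, so constant fixed effects are included.

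The first step differences two periods in which the covariate almost coincides. Given a point $x$ and a bandwidth $h_0$, let

$$\mathcal I(x)=\{i:\ Z_{i1}-x\in[-h_0/2,h_0/2)^q,\ |Z_{i2}-Z_{i1}|\le h_0^2\}.$$

Over $i\in\mathcal I(x)$, regress $Y_{i1}-Y_{i2}$ on

$$W_i=\begin{pmatrix}1\\(Z_{i1}-x)/h_0\end{pmatrix}\otimes X_{i1}-\begin{pmatrix}1\\(Z_{i2}-x)/h_0\end{pmatrix}\otimes X_{i2}.\tag{2.2}$$

The first $d$ coefficients form the local linear estimator $\widehat m(x;h_0)$.

For the rest of this section let $q=1$. Take distinct periods $\tau=(t_0,\dots,t_\kappa)$ of one individual and write

$$y_j=Z_{it_j}-Z_{it_0},\qquad c_j=\frac{\prod_{l\ne0}(Z_{it_0}-Z_{it_l})}{\prod_{l\ne j}(Z_{it_j}-Z_{it_l})}.$$

The $c_j$ are proportional to the coefficients of the divided difference of order $\kappa$. Hence

$$c_0=1,\qquad\sum_jc_j=0,\qquad\Big|\sum_jc_j\mu_i(Z_{it_j})\Big|\le\frac{L}{\kappa!}|y_1\cdots y_\kappa|.\tag{2.3}$$

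A product of $\kappa$ gaps falls below $a$ with probability of order $a\log^{\kappa-1}(1/a)$. For a single gap the order is only $a$. The second step exploits this difference.

Fix $\xi>0$ and set

$$r_N=(N\log^{\kappa-1}N)^{-2/7},\quad a=\xi r_N,\quad h=(a/M)^{1/2},\quad b=1/\log N,\quad A=b^{-2\kappa-2}.$$

Let $g:\mathbb R\to\mathbb R^d$ be the compactly supported function of Lemma 3.1 below. Choose constants $R$ and $\bar s$ such that $g$ vanishes outside $[-R+1,R-1]$ and $\bar s\ge2\sup|X_{it}|\sup|g|$. Put

$$u=\frac{Z_{it_0}-z}{h},\qquad s=\frac{L|y_1\cdots y_\kappa|}{\kappa!\,a}.$$

Individual $i$ is *usable* if some $\tau$ satisfies the following conditions.

- **(C1)** $|u|\le R$ and $b\le s\le\bar s$.
- **(C2)** $A|y_j|\le|y_{j+1}|$ for $1\le j<\kappa$, and $|y_\kappa|\le b^2$.
- **(C3)** $|Z_{ir}-Z_{ir'}|>b$ whenever $r\notin\tau$ and $r'\ne r$.
- **(C4)** Either $0<y_1\le h/A$ (the *near* case) or $|y_1|\ge Ah$ (the *far* case).

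For large $N$ this $\tau$ is unique (Lemma A.1), and we write $u_i,s_i,c_{ij}$ for the associated quantities. Let $\widetilde X_i=X_{it_0}-X_{it_1}$ in the near case and $\widetilde X_i=X_{it_0}$ in the far case.

To obtain a pilot estimator, take $h_0=bh$ and compute the first step at the nodes $x_l=z+lh_0$ with $|x_l-z|\le b/2$. In doing so, retain only individuals with $|Z_{it}-z|\le b$ for $3\le t\le\kappa+1$. Let $\widehat m$ be the linear interpolant of these values. For each usable individual, the backfitted response is

$$D_i=\sum_{j=0}^\kappa c_{ij}\{Y_{it_j}-X_{it_j}^\top\widehat m(Z_{it_j})\}+\widetilde X_i^\top\widehat m(Z_{it_0}).\tag{2.4}$$

Write $S(x,s)=\operatorname{sign}(x)(|x|-s)_+$. With sums running over usable individuals, define

$$w_i=S(\widetilde X_i^\top g(u_i),s_i),\qquad\omega_i=\frac{w_i}{\sum_jw_j\widetilde X_j^\top e},\qquad V_i=\begin{pmatrix}1\\u_i\end{pmatrix}\otimes\widetilde X_i .$$

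Let $\check\gamma$ be the least squares coefficient of $D_i$ on $V_i$, and let $\bar e=(e^\top,0^\top)^\top$. The backfitting estimator is

$$\widetilde\theta=\bar e^\top\check\gamma+\sum_i\omega_i(D_i-V_i^\top\check\gamma).\tag{2.5}$$

An estimator that is undefined for a given sample is set to zero. For large $N$, $\widetilde\theta$ uses only the data of the stayers

$$\mathcal S_N=\big\{i:\ |Z_{it}-z|\le1/\log N\text{ for at least }\kappa+1\text{ periods }t\big\}.$$

## 3. Asymptotic properties

We first bound the errors of the two estimators and then give lower bounds for all estimators. Throughout, $N\to\infty$ with $T$ fixed.

### 3.1. Local linear estimator

Write $X_i=(X_{i1},\dots,X_{iT})$ and $Z_i=(Z_{i1},\dots,Z_{iT})$.

**Assumption 3.1.** The triples $(X_i,Z_i,\mu_i)$ are i.i.d. and $X_i$ is bounded. The vector $Z_i$ has a continuous, strictly positive density on $[0,1]^{qT}$. The conditional law of $X_i$ given $Z_i$ is weakly continuous in $Z_i$.

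**Assumption 3.2.** The matrix $E[(X_{i1}-X_{i2})(X_{i1}-X_{i2})^\top\mid Z_i]$ is positive definite whenever $Z_{i1}=Z_{i2}=z$.

**Assumption 3.3.** The $v_{it}$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, independent of all $(X_i,Z_i,\mu_i)$.

**Assumption 3.4.** The derivative of $m$ is $M$-Lipschitz in Euclidean norm, and $\|\mu_i\|_k\le L$ almost surely.

Stationarity is not required. Assumption 3.2 is a two-period version of the within-variation condition in [14]. As in that paper, the dependence of $\mu_i$ on $(X_i,Z_i)$ is unrestricted.

We hold the laws of $(X_i,Z_i)$ and $v_{it}$ fixed. The class $\mathcal P$ consists of all choices of $m$ and of the conditional law of $\mu_i$ that satisfy Assumption 3.4.

**Theorem 3.1.** *Under Assumptions 3.1–3.4, for any $q\ge1$ and $h_0=N^{-1/(4+3q)}$,*

$$\widehat m(z;h_0)-m(z)=O_p\big(N^{-2/(4+3q)}\big)\quad\text{uniformly over }\mathcal P.$$

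### 3.2. The backfitting estimator

Let $q=1$ and $\pi_\kappa=\kappa2^{1-\kappa}$. For an ordered tuple $\tau$ of $\kappa+1$ distinct periods, let $f_\tau$ be the density of $(Z_{it_0},\dots,Z_{it_\kappa})$. Let $E_\tau$ denote expectation given $Z_{it_0}=\dots=Z_{it_\kappa}=z$. Define a finite measure $Q$ on $\mathbb R^d$ by

$$\int G\,dQ=\sum_\tau f_\tau(z,\dots,z)\,E_\tau\Big[\frac{\pi_\kappa}2G(X_{it_0}-X_{it_1})+(1-\pi_\kappa)G(X_{it_0})\Big].\tag{3.1}$$

Put $\psi(\gamma)=\int|x^\top\gamma|^3Q(dx)$. By Assumptions 3.1 and 3.2, $\psi(\gamma)$ lies between two positive multiples of $|\gamma|^3$.

Call an $\mathbb R^d$-valued function $\varphi$ *admissible* if $\varphi'$ is 1-Lipschitz, and set

$$\Omega=\inf\Big\{\int_{\mathbb R}\psi(\varphi(u))\,du:\ \varphi\text{ admissible},\ e^\top\varphi(0)=1\Big\}.\tag{3.2}$$

This is a cubic version of Fuller's control problem [8].

**Lemma 3.1.** *We have $0<\Omega<\infty$, and the infimum is attained by a compactly supported function $g$. The kernel $K=2\nabla\psi(g)/(7\Omega)$ satisfies*

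$$\Big|\int K^\top\varphi-e^\top\varphi(0)\Big|\le\frac17\tag{3.3}$$

*for every admissible $\varphi$ on $[-R,R]$. The left side is zero for affine $\varphi$.*

The role of the Fisher information is played by

$$J=\frac{(4/7)^{\kappa-1}}{3(\kappa-1)!}\,\frac{\Omega}{\sigma^2L\sqrt M}.\tag{3.4}$$

**Theorem 3.2.** *Let $q=1$, let Assumptions 3.1–3.4 hold, and put $\delta=J^{1/2}\xi^{7/4}$. Uniformly over $\mathcal P$,*

$$\frac{\widetilde\theta-\theta}{\xi r_N}=B_N+\frac4{7\delta}G_N+o_p(1),\qquad|B_N|\le\frac37+o_p(1),$$

*where $G_N$ depends only on the design and the errors, and $G_N\xrightarrow{d}\mathcal N(0,1)$.*

Thus $\widetilde\theta$ overshoots by $\xi r_N$ or more with asymptotic probability at most $\Phi(-\delta)$, where $\Phi$ is the standard normal distribution function. The same holds for undershooting. This result does not require Gaussian errors.

### 3.3. Lower bounds

Following [13], define

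$$\mathcal R_N(a)=\inf_{\widehat\theta}\sup_{\mathcal P}\max\{P(\widehat\theta-\theta\ge a),\,P(\widehat\theta-\theta\le-a)\}.$$

The infimum is over all estimators, including those that use the law of the design.

**Theorem 3.3.** *Let $q=1$ and let Assumptions 3.1–3.4 hold with Gaussian errors. For every $\xi>0$:*

*(i) We have*

$$\lim_{N\to\infty}\mathcal R_N(\xi r_N)=\Phi\big(-J^{1/2}\xi^{7/4}\big),$$

*and $\widetilde\theta$, which uses only the individuals in $\mathcal S_N$, attains this limit.*

*(ii) If estimators may use all the covariates but no outcomes of individuals in $\mathcal S_N$, the corresponding minimax risk has lower limit at least $1/2$.*

By (i), the interval $\widetilde\theta\pm\xi r_N$ with $\xi=\{\Phi^{-1}(1-\alpha/2)^2/J\}^{2/7}$ has uniform asymptotic error at most $\alpha/2$ on each side. No fixed-length interval with a smaller $\xi$ has this property. By (ii), the remaining individuals cannot even deliver the rate.

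When $k\ge T-1$, the indicator of $\mathcal S_N$ is $\prod_{t=1}^T1\{|Z_{it}-z|\le b\}$. This is the $T$-variate localization of [14], with a bandwidth that shrinks only logarithmically. The logarithmic gain in the rate is special to a scalar covariate.

**Theorem 3.4.** *Let $q\ge2$ and let Assumptions 3.1–3.4 hold with Gaussian errors. There is a constant $C$, not depending on $k$, such that for every $\xi>0$*

$$\liminf_{N\to\infty}\mathcal R_N\big(\xi N^{-2/(4+3q)}\big)\ge\Phi\big(-C\xi^{1+3q/4}\big).$$

*This remains true if the $\mu_i$ are restricted to polynomials of degree at most $T-1$.*

The estimator of Theorem 3.1 is therefore rate optimal for $q\ge2$. We do not determine the constant in that case.

### 3.4. Comparison of the estimators

The bound is easiest to read in the univariate model.

**Corollary 3.1.** *Let $d=q=1$ and $e=1$. Suppose, in addition, that the periods are i.i.d. and that $X_{it}$ is independent of $Z_{it}$, which has density $f$. Then*

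$$\Omega=\Omega_0\,\frac{T!\,f(z)^{\kappa+1}}{(T-\kappa-1)!}\Big\{\frac{\pi_\kappa}2E|X_{i1}-X_{i2}|^3+(1-\pi_\kappa)E|X_{i1}|^3\Big\},$$

*where $\Omega_0$ is a universal constant with $1.292<\Omega_0\le1.3$.*

For $\kappa=1,\dots,5$ the weights $\pi_\kappa$ are $1,1,3/4,1/2,5/16$. Only changes in the regressors matter when $\kappa\le2$. From $\kappa=3$ on, their levels matter too. The reason is that the two closest periods can then be more than a bandwidth apart, and backfitting removes the contribution of the second one.

The backfitting step of [14] was designed for constant effects and can be inconsistent under (2.1). In the setting of Corollary 3.1, take $\mu_i(x)=Lx$. Even with the true $m$ as pilot, its response contains the term $L(Z_{it}-\overline Z_{i\cdot})$. Its limit is therefore shifted by $L(1-1/T)(z-EZ_{it})EX_{it}/EX_{it}^2$. The response (2.4) avoids this by remaining within the stayers. Theorems 3.3 and 3.4 show that any protection against varying effects rules out the usual rate $N^{-2/(4+q)}$.

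The estimator $\widetilde\theta$ takes $k$, $L$, $M$ and a bound on the regressors as given. For $d=1$ the function $g$ does not depend on the design, whereas for $d>1$ it depends on $Q$. The trimming in (C1)–(C4) is chosen for the proofs, and we make no claim about its finite sample performance.

## Appendix

Throughout, $N$ is large. The positive constants $c,C$ depend neither on $N$ nor on the element of $\mathcal P$. We drop the index $i$ when discussing a single individual.

**Proof of Theorem 3.1.** We treat the pilot at the same time. Let $n_0=Nh_0^{3q}$ for the estimator of the theorem and $n_0=Nh_0^3b^{\kappa-1}$ for the pilot. Uniformly in $|x-z|\le b/2$, the expected number of retained individuals is of order $n_0$. For these individuals $W_i$ is bounded and

$$W_i=\begin{pmatrix}1\\(Z_{i1}-x)/h_0\end{pmatrix}\otimes(X_{i1}-X_{i2})+O(h_0).$$

Given retention, $(Z_{i1}-x)/h_0$ has a density bounded below on a unit cube. By continuity and compactness, the matrix in Assumption 3.2 is uniformly positive definite for $Z_{i1},Z_{i2}$ near $z$. Hence $E\sum W_iW_i^\top\succeq cn_0I$.

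The number of terms and the entries of this sum have variances $O(n_0)$. By Chebyshev's inequality, with probability $1-O(1/n_0)$ there are at most $Cn_0$ terms and $\sum W_iW_i^\top\succeq cn_0I/2$.

The Taylor remainders of $m$ and the differences $\mu_i(Z_{i1})-\mu_i(Z_{i2})$ are $O(h_0^2)$. On the above event, therefore,

$$m(x)-\widehat m(x;h_0)=O(h_0^2)+\zeta_x,\qquad E(|\zeta_x|^2\mid\text{design})\le C/n_0.\tag{A.1}$$

Here $\zeta_x$ is linear in the errors of the retained individuals, with coefficients depending only on the design. For $h_0=N^{-1/(4+3q)}$ we have $n_0=h_0^{-4}$, which proves the theorem. ∎

**Proof of Lemma 3.1.** For admissible $\varphi$ put $\rho(u)=|\varphi(u)|^{1/2}+|\varphi'(u)|$. We use two facts, together with their mirror images.

(a) $\int_u^{u+c\rho(u)}\psi(\varphi)\ge c'\rho(u)^7$ for suitable $c,c'>0$.

(b) The part of $\varphi$ to the left of $u$ has an admissible continuation that vanishes beyond $u+6\rho(u)$ and adds at most $C\rho(u)^7$ to the integral.

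Both are trivial if $\rho(u)=0$. The scaling $\varphi\mapsto t^2\varphi(\cdot/t)$ preserves admissibility and multiplies the integral by $t^7$, so we may take $\rho(u)=1$.

For (a), let $c\le1$. The tangent line at $u$ has normalized $L^3$ norm on $[u,u+c]$ at least $c_0(|\varphi(u)|+c|\varphi'(u)|)\ge c_0c/2$, with $c_0>0$ independent of $c$. The function differs from its tangent by at most $c^2/2$, so a small $c$ gives (a). For (b), use the cubic Hermite interpolant to zero value and zero slope over an interval of length 6. It is bounded, and its second derivative has norm at most $6/36+4/6<1$.

These facts give $0<\Omega<\infty$. By (a), $\rho(0)$ is bounded along a minimizing sequence. The Arzelà–Ascoli theorem and Fatou's lemma then give a minimizer $g$.

Let $F(u)=\int_u^\infty\psi(g)$. For $u\ge0$, optimality and (a)–(b) give $c'\rho(u)^7\le F(u)\le C\rho(u)^7$. Put $u_0=0$ and $u_{j+1}=u_j+c\rho(u_j)$. Then $F(u_{j+1})\le(1-c'/C)F(u_j)$. The steps are at most $c\{F(u_j)/c'\}^{1/7}$, so they are summable and $F$ vanishes at a finite point. The same argument applies on the left, so $g$ has compact support.

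By scaling and convexity, every admissible $\varphi$ on $\mathbb R$ satisfies

$$\int\psi(\varphi)\ge\Omega\,(e^\top\varphi(0))_+^{7/2}\ge\Omega+\tfrac72\Omega\,(e^\top\varphi(0)-1).$$

Given an admissible $\varphi$ on $[-R,R]$, extend it to a compactly supported one by (b). Apply the inequality to $g+\varepsilon(\varphi-g)$ and let $\varepsilon\downarrow0$. This gives

$$\int\nabla\psi(g)^\top(\varphi-g)\ge\tfrac72\Omega\,(e^\top\varphi(0)-1).$$

Homogeneity gives $\int\nabla\psi(g)^\top g=3\Omega$. Hence $\int K^\top\varphi-e^\top\varphi(0)\ge-1/7$, and replacing $\varphi$ by $-\varphi$ proves (3.3). All multiples of an affine function are admissible, which proves the last assertion. ∎

Until the proof of Theorem 3.4 we take $q=1$. Let $\Psi_t$ be the product of the $\kappa$ smallest distances $|Z_t-Z_r|$, $r\ne t$. Put

$$\lambda=\log(1/a),\qquad n=\frac{2^\kappa Nha\lambda^{\kappa-1}}{(\kappa-1)!\,L}.$$

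Since $\lambda/\log N\to2/7$,

$$\frac{na^2\Omega}{6\sigma^2}\to J\xi^{7/2}=\delta^2.\tag{A.2}$$

**Lemma A.1.** *(i) A usable individual has a unique tuple $\tau$. For it, $\Psi_{t_0}=\kappa!\,as/L$ and $\Psi_{t_j}\ge2^{-\kappa}A\Psi_{t_0}$ for $j\ge2$. Moreover,*

$$(c_0,\dots,c_\kappa)=(1,-1,0,\dots,0)+O(1/A).$$

*(ii) For every continuous $G$, in mean square,*

$$\frac1n\sum_{i\text{ usable}}G(\widetilde X_i,u_i,s_i)\to\int_{-R}^R\int_0^{\bar s}\int G(x,u,s)\,Q(dx)\,ds\,du .$$

*(iii) The probability that an individual is not usable but has a period $t$ with $|Z_t-z|\le(R-1)h$ and $\Psi_t\le\kappa!\,a\bar s/(2L)$ is $o(n/N)$.*

**Proof.** (i) By (C2)–(C3), $\tau$ consists of the periods that have another period within distance $b$. Given $t_0$, their order is fixed by (C2).

No $t_j$ with $j\ge2$ can start a second tuple, since its distances to $t_0$ and $t_1$ are within a factor of two. If $t_1$ starts a second tuple, then (C1) gives $|y_1|\le2Rh<Ah$. Both tuples are then in the near case. This is impossible, because their first gaps are $y_1$ and $-y_1$.

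For distinct $j,l\ge1$ we have $|y_j-y_l|\ge\max(|y_j|,|y_l|)/2$. For $j\ge2$, it follows that

$$\Psi_{t_j}=|y_j|\prod_{l\ge1,\,l\ne j}|y_j-y_l|\ge2^{-\kappa}A|y_1\cdots y_\kappa|.$$

Finally, $|c_j|=\Psi_{t_0}/\Psi_{t_j}$ and $\sum c_j=0$.

(ii) Fix $\tau$ and the signs of the $y_j$, and consider the region $|y_1|<\dots<|y_\kappa|$, $|u|\le R$, $s\le\bar s$. Write $|y_j|=a^{p_j}$ for $j\ge2$, and put $p_1=1-\sum_{j\ge2}p_j$. Then $|y_1|=(\kappa!s/L)a^{p_1}$ and

$$dZ_{t_0}\,dy_1\cdots dy_\kappa=\frac{\kappa!\,ha\lambda^{\kappa-1}}L\,du\,ds\,dp_2\cdots dp_\kappa.\tag{A.3}$$

On this region $0\le p_j\le1+|\log(\kappa!s/L)|$ for $j\ge2$. These bounds define a fixed set of finite measure, so dominated convergence applies in the new coordinates.

Up to a null set, the region for $p$ converges to $\{p_1>\dots>p_\kappa>0\}$. This set has volume $1/\{\kappa!(\kappa-1)!\}$, interpreted as one when $\kappa=1$. The part with $p_1>1/2$ has relative volume $\pi_\kappa$. Indeed, each coordinate of a uniform point of the simplex exceeds $1/2$ with probability $2^{1-\kappa}$, and these $\kappa$ events are disjoint.

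Now fix almost any point of the limiting region and almost any values of the $Z_r$, $r\notin\tau$. Since $A$ and $b$ are powers of $\log N$, conditions (C1)–(C3) eventually hold. Since $h\asymp a^{1/2}$, eventually $|y_1|\le h/A$ if $p_1>1/2$, and $|y_1|\ge Ah$ if $p_1<1/2$. Condition (C4) admits half of the $2^\kappa$ sign patterns in the first case and all of them in the second. In both cases every $Z_{t_j}$ tends to $z$.

Use the continuity in Assumption 3.1, integrate out the remaining periods, and sum over $\tau$. By (A.3) and (3.1), the expectation in (ii) has the stated limit. The summands are independent and bounded, so the variance is $O(1/n)$.

(iii) Take $t_0=t$ and let $t_1,\dots,t_\kappa$ be its nearest neighbors in order. In the above coordinates, $|u|\le R-1$ and $s\le\bar s/2$. At almost every point of the limiting region this tuple eventually qualifies, unless $p_1>1/2$ and $y_1<0$.

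In that case exchange $t_0$ and $t_1$. The exchange reverses the sign of $y_1$, changes $u$ by $o(1)$, and multiplies $s$ and the $|y_j|$ by $1+o(1)$. The new tuple therefore eventually qualifies. Dominated convergence and (A.3) give the claim. ∎

**Proof of Theorem 3.2.** We consider in turn the weights, the bias, the leading stochastic term and the pilot error.

*Weights.* Direct integration gives

$$\int_0^\infty S(x,s)\,ds=\frac{x|x|}2,\qquad\int_0^\infty S(x,s)^2ds=\frac{|x|^3}3,\qquad\int_0^\infty s|S(x,s)|\,ds=\frac{|x|^3}6 .$$

By Lemma A.1(ii) and the choice of $\bar s$, for continuous $\varphi$,

$$\frac1n\sum w_i\widetilde X_i^\top\varphi(u_i)\xrightarrow{p}\frac{7\Omega}{12}\int K^\top\varphi,\qquad\frac1n\sum w_i^2\xrightarrow{p}\frac\Omega3,\qquad\frac1n\sum s_i|w_i|\xrightarrow{p}\frac\Omega6 .$$

Taking $\varphi\equiv e$ shows that the denominator of $\omega_i$ is $n\{7\Omega/12+o_p(1)\}$. Taking $\varphi$ affine gives $\sum\omega_iV_i\xrightarrow{p}\bar e$.

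We can write $\widetilde\theta=\sum\widetilde\omega_iD_i$, where

$$\widetilde\omega_i=\omega_i+V_i^\top\Big(\sum_jV_jV_j^\top\Big)^{-1}\Big(\bar e-\sum_j\omega_jV_j\Big),\qquad\sum_i\widetilde\omega_iV_i=\bar e.\tag{A.4}$$

The matrix $n^{-1}\sum V_jV_j^\top$ has a positive definite limit by Lemma A.1(ii). Thus $\max|\widetilde\omega_i-\omega_i|=o_p(1/n)$, $\max|\widetilde\omega_i|=O_p(1/n)$ and $\sum|\widetilde\omega_i|=O_p(1)$. Consequently

$$\sum\widetilde\omega_i\widetilde X_i^\top\varphi(u_i)\xrightarrow{p}\int K^\top\varphi,\qquad n\sum\widetilde\omega_i^2\xrightarrow{p}\frac{48}{49\Omega},\qquad\sum s_i|\widetilde\omega_i|\xrightarrow{p}\frac27.\tag{A.5}$$

The first convergence is uniform over admissible $\varphi$ with $\varphi(0)=\varphi'(0)=0$, since these form a compact subset of $C([-R,R];\mathbb R^d)$.

*Bias.* By (2.4),

$$D_i=\widetilde X_i^\top m(Z_{it_0})+\sum_jc_{ij}\mu_i(Z_{it_j})+\sum_jc_{ij}v_{it_j}+U_i,$$

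where

$$U_i=\sum_jc_{ij}X_{it_j}^\top(m-\widehat m)(Z_{it_j})-\widetilde X_i^\top(m-\widehat m)(Z_{it_0}).$$

Write $m(z+hu)=m(z)+hu\,m'(z)+a\varphi_m(u)$. Then $\varphi_m$ belongs to the compact set just described. By (A.4), the first two terms of $D_i$ contribute $\theta+aB_N$ to $\widetilde\theta$, with

$$B_N=\sum_i\widetilde\omega_i\widetilde X_i^\top\varphi_m(u_i)+\frac1a\sum_i\widetilde\omega_i\sum_jc_{ij}\mu_i(Z_{it_j}).$$

By (2.3), the inner sum is at most $as_i$ in absolute value. Hence (3.3) and (A.5) give $|B_N|\le1/7+2/7+o_p(1)$, uniformly over $\mathcal P$.

*Leading stochastic term.* Put $G_N=\frac{7\delta}{4a}\sum_i\widetilde\omega_i\sum_jc_{ij}v_{it_j}$. By Lemma A.1(i), (A.5) and (A.2), its variance given the design is

$$\frac{49\delta^2}{16a^2}\cdot2\sigma^2\cdot\frac{48}{49\Omega n}\{1+o_p(1)\}=1+o_p(1).$$

It is a linear combination of distinct i.i.d. errors, with largest coefficient $O_p(1/(na))=o_p(1)$. The Lindeberg theorem, applied conditionally, gives $G_N\xrightarrow{d}\mathcal N(0,1)$.

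*Pilot error.* It remains to show that $\sum\widetilde\omega_iU_i=o_p(a)$ uniformly. For the pilot, $1/n_0\asymp a^2b^{-2\kappa-1}=a^2bA$, and there are $O(1/h)$ nodes. Thus (A.1) holds at all nodes on a design event of probability tending to one.

On that event, $m-\widehat m=O(ab^2)+\zeta$ on $[z-b/4,z+b/4]$, where $\zeta$ is the linear interpolant of the $\zeta_{x_l}$. This interval contains all the $Z_{it_j}$ of usable individuals. The term $O(ab^2)$ contributes $o_p(a)$.

The process $\zeta$ does not depend on $m$ or the $\mu_i$. Its node values are conditionally independent and centered, because different nodes use different individuals. Their conditional $L^2$ norms are at most $Ca(bA)^{1/2}$.

In the part of $U_i$ involving $\zeta$, replace $(c_{ij})_j$ by $(1,-1,0,\dots,0)$. The change has conditional $L^2$ norm at most $Ca(b/A)^{1/2}=o(a)$.

In the near case, what remains is $X_{it_1}^\top\{\zeta(Z_{it_0})-\zeta(Z_{it_1})\}$. Its norm is at most

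$$C\frac{|y_1|}{h_0}\,a(bA)^{1/2}\le Ca(bA)^{-1/2}=o(a).$$

By Minkowski's inequality, these two contributions to $\sum\widetilde\omega_iU_i$ are $o_p(a)$.

In the far case, what remains is $-X_{it_1}^\top\zeta(Z_{it_1})$. This case is empty for $\kappa=1$, so let $\kappa\ge2$. Let $N_l$ count the far individuals with $|Z_{it_1}-x_l|<h_0$. For them $|y_2\cdots y_\kappa|\le Ca/(Ah)$. For $0<\varepsilon\le1$, the subset of $[-1,1]^{\kappa-1}$ on which this product is at most $\varepsilon$ has volume at most $C\varepsilon\{1+\log(1/\varepsilon)\}^{\kappa-2}$. Hence

$$EN_l\le CNhh_0\frac a{Ah}\lambda^{\kappa-2}\le\frac{Cn}A .$$

Each $N_l$ is binomial and $\sum_lEN_l\le Cn$, so $E\sum_lN_l^2\le Cn(1+n/A)$. The far contribution therefore has conditional variance at most

$$Ca^2bA\,\max_i\widetilde\omega_i^2\sum_lN_l^2=O_p\{a^2bA(n^{-1}+A^{-1})\}=o_p(a^2).$$

This completes the proof. ∎

The lower bound requires interpolating functions, one of which must nearly attain the bound in (2.3).

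**Lemma A.2.** *If $Z_1,\dots,Z_T$ are distinct, there are functions $\ell_t$ with $\ell_t(Z_r)=1\{r=t\}$ and $\|\ell_t\|_k\le C/\Psi_t$. For a usable individual, $\ell_{t_0}$ can be chosen with $\|\ell_{t_0}\|_k\le\{\kappa!+o(1)\}/\Psi_{t_0}$, uniformly.*

**Proof.** If $\kappa=T-1$, take the Lagrange polynomials. The $\kappa$ factors in the numerator are bounded by one on $[0,1]$, so $\|\ell_t\|_k\le\kappa!/\Psi_t$. This proves both assertions.

Otherwise $\kappa=k$. Let $Z_{(1)},\dots,Z_{(k)}$ be the nearest neighbors of $Z_t$, at distances $d_1\le\dots\le d_k\le1$. Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and set

$$\ell_t(x)=\chi\Big(\frac{x-Z_t}{d_k}\Big)\prod_{j<k}\frac{x-Z_{(j)}}{Z_t-Z_{(j)}}.$$

Its derivatives of order at most $k$ are bounded by $Cd_k^{-k}\prod_{j<k}(d_k/d_j)=C/\Psi_t$.

For the second assertion, let $P(x)=\prod_{j=1}^k(x-Z_{t_j})/(Z_{t_0}-Z_{t_j})$ and $y=x-Z_{t_0}$. Take a smooth $\chi_1:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. Set

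$$\ell_{t_0}(x)=P(x)\,\chi_1(\log|y|/\log b).$$

The cutoff equals one for $|y|\le b^2$ and zero for $|y|\ge b$. By (C3), $\ell_{t_0}$ therefore has the required values.

On $b^2\le|y|\le b$, the $j$th derivative of the cutoff is at most $C|y|^{-j}/|\log b|$ in absolute value for $j\ge1$. On the same set, $|P^{(j)}|\le C|y|^{k-j}/\Psi_{t_0}$. Leibniz's rule gives $|\ell_{t_0}^{(k)}|\le(k!+C/|\log b|)/\Psi_{t_0}$ everywhere. The lower derivatives are bounded by $Cb/\Psi_{t_0}$. ∎

**Proof of Theorem 3.3.** The upper bound in (i) follows from Theorem 3.2.

For the lower bounds we begin with an argument valid for every $q$. Suppose that $(m_1,\nu_i)$ satisfies Assumption 3.4, that $e^\top m_1(z)=a$, and that $\nu_i$ is a measurable function of $(X_i,Z_i)$. Put

$$\Delta_{it}=X_{it}^\top m_1(Z_{it})-\nu_i(Z_{it}).$$

Under $(m,\mu_i)=\pm(m_1,-\nu_i)$ we have $\theta=\pm a$, and the outcomes are conditionally $\mathcal N(\pm\Delta,\sigma^2I)$. By the Neyman–Pearson lemma, the two error probabilities of any test between these hypotheses sum to at least $2E\Phi(-|\Delta|/\sigma)$. Apply this to the test $1\{\widehat\theta>0\}$. Since $x\mapsto\Phi(-\sqrt x)$ is convex,

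$$\mathcal R_N(a)\ge\Phi\big(-(E|\Delta|^2)^{1/2}/\sigma\big).\tag{A.6}$$

If the available outcomes form a subset determined by the design, the same bound holds with $\Delta$ restricted to that subset.

Take $m_1(x)=a\,g((x-z)/h)$, whose derivative is $M$-Lipschitz. Write $\eta_t=X_t^\top m_1(Z_t)$, so that $|\eta_t|\le Ca$. Fix $\varepsilon\in(0,1)$. For this part of the proof we may enlarge the constant $\bar s$. We define $\nu$ in three cases.

*Case 1: the individual is usable.* Put

$$H=S\big(\eta_{t_0}-\eta_{t_1},(1-\varepsilon)as\big),\qquad\vartheta=\eta_{t_0}-\eta_{t_1}-H,\qquad\eta_*=\eta_{t_1}+H/2,$$

and

$$\nu=\eta_*+\vartheta\,\ell_{t_0}+\sum_{r\ne t_0,t_1}(\eta_r-\eta_*)\ell_r .$$

Since $|\vartheta|\le(1-\varepsilon)as$, Lemma A.2 gives $\|\vartheta\ell_{t_0}\|_k\le\{1-\varepsilon+o(1)\}L$.

For $r=t_j$ with $j\ge2$, Lemma A.1(i) and (C1) give $\Psi_r\ge cAba$. For $r\notin\tau$, (C3) gives $\Psi_r\ge b^\kappa$. The last sum therefore has seminorm $o(1)$, uniformly, and $\|\nu\|_k\le L$.

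The residuals $\Delta_t$ equal $H/2$ at $t_0$, $-H/2$ at $t_1$, and zero elsewhere. Moreover $\eta_{t_0}-\eta_{t_1}=a\{\widetilde X^\top g(u)+O(1/A)\}$. In the near case this holds because $g$ is Lipschitz, and in the far case because $\eta_{t_1}=0$. Thus

$$\sum_t\Delta_t^2=\frac{a^2}2\Big\{\big(|\widetilde X^\top g(u)|-(1-\varepsilon)s\big)_+^2+o(1)\Big\}.$$

By Lemma A.1(ii), the usable individuals contribute at most $na^2\{\Omega/(6(1-\varepsilon))+o(1)\}$ to $E|\Delta|^2$.

*Case 2: the individual is not usable, and $\Psi_t>\kappa!\,a\bar s/(2L)$ whenever $|Z_t-z|\le(R-1)h$.* Take $\nu=\sum_t\eta_t\ell_t$. The other periods have $\eta_t=0$, so $\|\nu\|_k\le CL/\bar s$ with $C$ independent of $\bar s$. This is at most $L$ for large $\bar s$. All residuals vanish.

*Case 3: all other individuals.* Take $\nu=0$. By Lemma A.1(iii), they contribute $o(na^2)=o(1)$ to $E|\Delta|^2$.

By (A.2), $\limsup E|\Delta|^2/\sigma^2\le\delta^2/(1-\varepsilon)$. Using (A.6) and letting $\varepsilon\downarrow0$ proves (i).

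Every usable individual belongs to $\mathcal S_N$. If the outcomes in $\mathcal S_N$ are unavailable, only Case 3 contributes, and the restricted version of (A.6) tends to $1/2$. This proves (ii). ∎

**Proof of Theorem 3.4.** Fix a period $t$. Let $y_1,\dots,y_{T-1}$ be the vectors $Z_r-Z_t$, $r\ne t$, in increasing order of length. For $T=2$ put $\Psi_t=|y_1|$. For $T\ge3$ let $\alpha$ be the angle between $y_1$ and $y_2$, and put

$$\Psi_t=|y_1|\max(|y_2|,\sin\alpha)\prod_{j\ge3}|y_j|.$$

We first construct a polynomial $\ell_t$ of degree at most $T-1$ with $\ell_t(Z_r)=1\{r=t\}$ and $\|\ell_t\|_k\le C/\Psi_t$. For each $j$ there is an affine function equal to one at $Z_t$ and zero at $Z_t+y_j$, with gradient of length $1/|y_j|$. Their product is one candidate.

The line through $y_1$ and $y_2$ lies at distance $|y_1||y_2|\sin\alpha/|y_1-y_2|\ge|y_1|\sin\alpha/2$ from the origin. The first two factors can therefore be replaced by a single affine factor with gradient of length at most $2/(|y_1|\sin\alpha)$. This gives a second candidate.

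On the cube, each factor is bounded by $\sqrt q$ times the length of its gradient. The better candidate thus satisfies the required bound, with $C$ depending only on $q$ and $T$.

Next we show that, for all $h,\varepsilon>0$,

$$P(|Z_t-z|\le h,\ \Psi_t\le\varepsilon)\le Ch^q\varepsilon^q.\tag{A.7}$$

This is immediate for $T=2$. For $T\ge3$, use the boundedness of the density and integrate over $Z_t$ and $|y_1|$. The probability is at most $Ch^q\varepsilon^q$ times

$$\int\max(|y_2|,\sin\alpha)^{-q}\prod_{j\ge3}|y_j|^{-q},$$

where the integral is over the direction of $y_1$ and over $|y_2|\le\dots\le|y_{T-1}|\le\sqrt q$.

Integration over each $y_j$, $j\ge3$, contributes at most $C(1+|\log|y_2||)$. Also,

$$\max(|y_2|,\sin\alpha)^{-q}\le|y_2|^{-q+1/2}(\sin\alpha)^{-1/2}.$$

The angular factor is integrable because $q\ge2$. The factor $|y_2|^{-q+1/2}$ remains integrable on bounded subsets of $\mathbb R^q$ after multiplication by any power of the logarithm. This proves (A.7).

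Now let $a=\xi N^{-2/(4+3q)}$ and $m_1(x)=a\,e\,\chi((x-z)/h)$. Here $\chi$ is smooth, supported in the unit ball, and satisfies $\chi(0)=1$. We take $h=C(a/M)^{1/2}$ with $C$ large enough for Assumption 3.4. Set

$$\nu=\sum_{t:\ \Psi_t>C_1a}X_t^\top m_1(Z_t)\,\ell_t .$$

For large $C_1$ we have $\|\nu\|_k\le L$ for all $k$. The residual $\Delta_t$ is $O(a)$, and it vanishes unless $|Z_t-z|\le h$ and $\Psi_t\le C_1a$. By (A.7),

$$E|\Delta|^2\le CNa^{2+3q/2}=C\xi^{2+3q/2},$$

and (A.6) completes the proof. ∎

**Proof of Corollary 3.1.** Here $\psi(\gamma)=\psi(1)|\gamma|^3$. Thus $\Omega=\psi(1)\Omega_0$, where $\Omega_0$ is the value of (3.2) with integrand $|\varphi|^3$. There are $T!/(T-\kappa-1)!$ ordered tuples in (3.1), which gives the formula.

An admissible $\varphi$ with $\varphi(0)=1$ satisfies $\{\varphi(u)+\varphi(-u)\}/2\ge1-u^2/2$. By convexity,

$$\Omega_0\ge\int(1-u^2/2)_+^3\,du=\frac{32\sqrt2}{35}>1.292 .$$

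The function equal to $1-u^2/2$ for $|u|\le1$ and to $(2-|u|)_+^2/2$ otherwise is admissible, and its cube has integral $13/10$. ∎
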